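\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BE}{\mathsf{E}}
\newcommand{\BP}{\mathsf{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}

\title{Conditional Monte-Carlo for Regularly-Varying Factors:\\ A Short Proof of Exponential Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pourbabaee and Shams Solari showed that \textit{Conditional Monte-Carlo (CMC)} estimates the tail of a sum of independent, non-identically distributed, \textit{regularly-varying} factors exponentially more efficiently than crude Monte-Carlo. We give a short, self-contained proof of their theorem whose only tools are bounded convergence and Markov's inequality. The proof also removes the restriction on the rate: once the threshold is large enough, the ratio of the two error probabilities is at most $e^{-rn}$ for any prescribed $r>0$ and every sample size $n$.
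\end{abstract}

\section{Introduction}

The chance that a portfolio exposed to $N$ independent risk factors suffers an extreme loss is a \textit{large deviation probability} of the form $\mu(x)=\BP[X_1+\ldots+X_N>x]$. It rarely has a closed form, and crude Monte-Carlo estimates it poorly when $x$ is large, because few samples reach the threshold. For heavy-tailed factors, a standard remedy is to sample all factors but one and integrate the remaining one exactly.

\citet{AK} introduced the \textit{Conditional Monte-Carlo (CMC)} estimator that integrates out the largest factor. They proved that its relative error is bounded for non-negative iid factors with \textit{regularly-varying (RV)} tails. \citet{HK} showed that the relative error in fact tends to zero, and \citet{AKo} identified its rate of decay. \citet{CK} adapted the estimator to factors that are not identically distributed. One can also compare estimators by how fast the probability of missing a given relative precision decays with the sample size, as \citet{HN} do for importance sampling. The main theorem of \citet[Theorem 3.16]{PS} is of this kind. For independent, $\BR$-valued RV factors with tail index $\alpha$, and a relative precision $\kappa$, it states that CMC beats crude Monte-Carlo at every exponential rate $r<2\kappa^2N^{-2\alpha}$.

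Their proof has three parts. It first finds the asymptotics of $\mu(x)$, using the representation theorem and polynomial bounds for slowly varying functions, a truncation at an intermediate scale, and induction on $N$. It then applies Hoeffding's inequality to the CMC average. Finally, it bounds both tails of the crude estimator from below, through an entropy bound on binomial coefficients and estimates of two Kullback--Leibler divergences.

Our proof needs none of these. It rests on one fact: a CMC sample divided by $\mu(x)$ stays bounded and tends to $1$ as $x\to\infty$. Every exponential moment of its relative error then tends to $1$, so Markov's inequality gives any rate we wish. For the crude estimator it is enough to consider the event that it returns zero. The asymptotics of $\mu(x)$ need no separate theory, since they follow by taking expectations in the bounds on the estimator.

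The ingredients have precedents. The bound on the estimator by the tail at $x/N$ is due to \citet{AK}, and is also used by \citet{PS}. The closest earlier idea is the vanishing relative error of \citet{HK}; our Lemma \ref{lem} is a pointwise form of it for non-identical, $\BR$-valued factors, and we prove it from the definitions. The exponential use of Markov's inequality is the classical method of \citet{Ch}. That crude Monte-Carlo fails by returning zero is folklore; see for instance \citet[Section 2]{BHLZ}. Our contribution is to show that these observations suffice for the theorem, and that they yield it for all $r>0$.

Section \ref{sec:rv} sets out the model, the estimator and the results. Section \ref{sec:conc} concludes, and Appendix \ref{app} contains the two proofs.

\section{Regularly-Varying Factors}\label{sec:rv}

Fix $N\geq1$, and let $X_1,\ldots,X_N$ be independent $\BR$-valued random variables with distributions $F_1,\ldots,F_N$ and tails $\bar F_i(x)=\BP[X_i>x]$. Put
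\[
S_N=\sum_{i=1}^N X_i,\qquad M_N=\max_{1\leq i\leq N}X_i,\qquad \mu(x)=\BP[S_N>x],\qquad G(x)=\sum_{i=1}^N\bar F_i(x).
\]

\begin{notation}\label{not}
We write $f\sim g$ when $f(x)/g(x)$ tends to $1$ as $x\to\infty$. Random variables $Y(x)$ tend to $1$ \textit{boundedly} if $Y(x)\to1$ at every sample point, and there are non-random constants $C$ and $x_1$ such that $|Y(x)|\leq C$ for all $x\geq x_1$. In that case $\BE[Y(x)]\to1$, by the bounded convergence theorem.
\end{notation}

Our only assumption concerns the non-increasing function $G$.

\begin{condition}\label{cond}
The function $G$ is positive, and there is an $\alpha>0$ such that
\[
\lim_{x\to\infty}\frac{G(sx)}{G(x)}=s^{-\alpha}\quad\text{for all } s>0.
\]
\end{condition}

\begin{remark}
\citet{PS} assume that $\bar F_i(x)/\bar F(x)\to c_i\in[0,\infty)$ for each $i$, where the $c_i$ are not all zero and $\bar F(x)\sim L(x)x^{-\alpha}$ with $L$ slowly varying. Then $G\sim(\sum_i c_i)\bar F$, so their assumptions imply Condition \ref{cond}. Nothing is required of the left tails, and the $F_i$ may have atoms.
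\end{remark}

\subsection{Conditional Monte-Carlo Algorithm}

One run of the algorithm draws $X_1,\ldots,X_N$ and returns
\begin{equation}\label{eq:Z}
Z(x)=\sum_{i=1}^N\BP\left[S_N>x,\ M_N=X_i\mid X_{-i}\right]=\sum_{i=1}^N\int_{A_i}\mathrm{d}F_i(y),
\end{equation}
where $X_{-i}=(X_j)_{j\neq i}$ and
\begin{equation}\label{eq:A}
A_i=\Big\{y\in\BR:\ y+\sum_{j\neq i}X_j>x,\ \text{ and } y\geq X_j \text{ for all } j\neq i\Big\}.
\end{equation}
The second equality in \eqref{eq:Z} holds by independence, and we use it to define $Z(x)$ at every sample point. When the draw is held fixed and $x$ grows, each $A_i$ is a half-line whose endpoint stays within a fixed distance of $x$. So $Z(x)$ is eventually close to $G(x)$, whatever was drawn. The next lemma makes this precise.

\begin{lemma}\label{lem}
Under Condition \ref{cond}, $\mu(x)\sim G(x)$, and $Z(x)/\mu(x)\to1$ boundedly as $x\to\infty$.
\end{lemma}

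The first assertion is the classical tail equivalence for RV sums; compare \citet[Section VIII.8]{Fe} and \citet[Theorem 3.8]{PS}. We obtain it along the way and do not use those results.

\subsection{CMC Concentration and Efficiency}

Let $\bar Z_n(x)$ be the average of $n$ independent copies $Z_1(x),\ldots,Z_n(x)$ of $Z(x)$. Let the crude estimator $\hat\mu_n(x)$ be the average of $n$ independent copies of $1_{[S_N>x]}$. For a precision level $\kappa$, the ratio of their error probabilities is
\[
\Lambda_n(x)=\frac{\BP\left[|\bar Z_n(x)-\mu(x)|>\kappa\mu(x)\right]}{\BP\left[|\hat\mu_n(x)-\mu(x)|>\kappa\mu(x)\right]}.
\]
We adopt the convention $\log0=-\infty$.

\begin{theorem}\label{thm}
Assume Condition \ref{cond}, and let $0<\kappa<1$. For every $r>0$ there is an $x_0$ such that
\begin{equation}\label{eq:main}
\Lambda_n(x)\leq e^{-rn}\quad\text{for all } x\geq x_0 \text{ and all } n\geq1.
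\end{equation}
Consequently, for every $r>0$,
\begin{equation}\label{eq:limit}
\limsup_{x\to\infty}\lim_{n\to\infty}\left\{rn+\log\Lambda_n(x)\right\}=-\infty.
\end{equation}
\end{theorem}

Theorem 3.16 of \citet{PS} asserts that the left side of \eqref{eq:limit} is at most $0$ when $0<r<2\kappa^2N^{-2\alpha}$. It is therefore contained in Theorem \ref{thm}.

\section{Conclusion}\label{sec:conc}

The exponential advantage of CMC over crude Monte-Carlo follows from the bounded convergence of $Z(x)/\mu(x)$ to $1$. This also explains the earlier restriction $r<2\kappa^2N^{-2\alpha}$. Hoeffding's inequality uses only that $Z(x)/\mu(x)$ lies in an interval of length about $N^{\alpha}$, whereas its distribution collapses to a point. In Theorem \ref{thm}, the number of factors and their distributions affect only how large $x$ must be for a given rate to hold. As in the original theorem, no explicit value of that threshold is given.

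\appendix

\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem}}

Let $x>0$ and $T=|X_1|+\ldots+|X_N|$. Every $y>x+T$ belongs to $A_i$. Conversely, every $y\in A_i$ satisfies $y>x-T$ and $Ny\geq y+\sum_{j\neq i}X_j>x$. Hence \eqref{eq:Z} gives
\begin{equation}\label{eq:sandwich}
G(x+T)\leq Z(x)\leq\min\{G(x-T),\,G(x/N)\}.
\end{equation}
Fix a sample point and $0<\ve<1$. Since $G$ is non-increasing, for $x\geq T/\ve$ we have
\[
\frac{G((1+\ve)x)}{G(x)}\leq\frac{G(x+T)}{G(x)}\leq\frac{Z(x)}{G(x)}\leq\frac{G((1-\ve)x)}{G(x)}.
\]
The outer ratios tend to $(1+\ve)^{-\alpha}$ and $(1-\ve)^{-\alpha}$, and $\ve$ is arbitrary, so both inner ratios tend to $1$. They do so boundedly: by \eqref{eq:sandwich} they lie between $0$ and the non-random quantity $G(x/N)/G(x)$, which tends to $N^\alpha$.

To replace $G$ by $\mu$, note that
\begin{equation}\label{eq:mean}
\BE[G(x+T)]\leq\sum_{i=1}^N\BP\Big[X_i>x+\sum_{j\neq i}|X_j|\Big]\leq\mu(x)\leq\BE[Z(x)].
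\end{equation}
The first inequality follows by conditioning the $i$th probability on $X_{-i}$. The second holds because the $i$th event forces $S_N>x$ and makes $X_i$ the unique maximum, so these events are disjoint. The third is the union bound over the events $\{S_N>x,\,M_N=X_i\}$. Divide \eqref{eq:mean} by $G(x)$. Both ends tend to $1$ by bounded convergence, so $\mu(x)\sim G(x)$. Therefore $Z(x)/\mu(x)\to1$ boundedly. \qed

\begin{remark}[Ties]
When the $F_i$ are continuous, $\BE[Z(x)]=\mu(x)$ and \eqref{eq:mean} can be skipped. With atoms, $Z(x)$ may be biased. It may also differ from the closed form used by \citet{PS} in their calculations, which amounts to writing $y>X_j$ in \eqref{eq:A}. That variant satisfies \eqref{eq:sandwich} as well, so its ratio to $G(x)\sim\mu(x)$ tends to $1$ boundedly. The next proof uses nothing else about the estimator, and so covers both versions.
\end{remark}

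\subsection{Proof of Theorem \ref{thm}}

Since $\mu(x)\sim G(x)$ and $\mu(x)\to0$, we may take $x$ large enough that $0<\mu(x)<1$. Put
\[
t=\frac{r+1}{\kappa},\qquad D_k(x)=\left|\frac{Z_k(x)}{\mu(x)}-1\right|,\qquad m(x)=\BE\left[e^{tD_1(x)}\right].
\]
By Lemma \ref{lem} and bounded convergence, $m(x)\to1$. The triangle inequality, Markov's inequality and independence give
\[
\BP\left[|\bar Z_n(x)-\mu(x)|>\kappa\mu(x)\right]\leq\BP\Big[\sum_{k=1}^nD_k(x)>n\kappa\Big]\leq e^{-tn\kappa}m(x)^n=e^{-(r+1)n}m(x)^n.
\]
As $\kappa<1$, the crude estimator misses the precision level whenever it returns zero, so
\[
\BP\left[|\hat\mu_n(x)-\mu(x)|>\kappa\mu(x)\right]\geq\BP\left[\hat\mu_n(x)=0\right]=(1-\mu(x))^n>0.
\]
Dividing the two bounds, we obtain for every $n\geq1$
\[
\Lambda_n(x)\leq e^{-rn}\left(\frac{m(x)}{e\,(1-\mu(x))}\right)^n.
\]
The fraction in parentheses does not depend on $n$ and tends to $1/e$. It is therefore at most $1$ for all $x$ beyond some $x_0$, which proves \eqref{eq:main}. Applying \eqref{eq:main} with $r+1$ in place of $r$ gives $rn+\log\Lambda_n(x)\leq-n$ for all large $x$ and all $n$, which proves \eqref{eq:limit}. \qed

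\end{document}
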